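# Learning Laplacian Models from Incomplete Data: A Fourth-Power Law for Relational Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation in sensor networks relies on a graph or hypergraph Laplacian that must itself be learned from incomplete data. The evidence for this task is usually measured by how often two sensors are observed together. We show that sets of four sensors play an equally basic role. If each sensor reports independently with probability $\pi$, any two Laplacian Gaussian models retain at least a fraction $\pi^4$ of their Jeffreys divergence. This holds for every dimension, degree, hyperedge order and condition number, and the constant is exact. We deduce that, for $N$ sensors and $T$ snapshots, the worst-case minimax risk over $p$-parameter Laplacian families is

$$
\min\Big\{\frac{p}{T\pi^4},\ \sqrt{\frac{N\min(p,N)}{T\pi^2}}\Big\}
$$

up to one logarithmic factor, once $T\pi^2\gtrsim\log(NT)$. For an arbitrary mask in which every four sensors are observed together at least $n_4\gtrsim N\log N$ times, a polynomial-time algorithm achieves the relative accuracy of $n_4$ complete snapshots. For mixtures of hypergraph Laplacians of bounded order, sharing weights within known groups is worth an $N$-fold longer window. If the groups must be discovered, its worst-case advantage is at most logarithmic.

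## 1 Introduction

A sensor that falls silent for hours has to be reconstructed from other sensors. A standard method is to smooth over a weighted graph, which amounts to conditioning in a Gaussian model whose precision matrix is a Laplacian plus a ridge. Wu et al. (2026) learn this operator from the incomplete window itself. Their method, MoHL, discovers groups of sensors and gives all groups of one order a common weight. Their work raises a statistical question: how much evidence about a Laplacian survives a mask?

They identify two candidate answers. At observation rate $\pi$, a pair is seen about $T\pi^2$ times and a group of $s$ sensors about $T\pi^s$ times. Since a hyperedge penalty expands into pairs, they take $T\pi^2$ as the sample size in a regression analog of their problem. The same count governs the existing theory of covariance estimation with missing entries. That theory, however, measures absolute error or assumes bounded condition numbers. Laplacians with strong and weak edges are ill-conditioned, and imputation depends on their low-variance directions.

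A small example shows what pairs miss. Suppose sensors 1 and 2 are tightly coupled, as are sensors 3 and 4. Weak edges between the two couples create a correlation between $x_1-x_2$ and $x_3-x_4$. If any one reading is absent, a much larger common fluctuation hides this correlation. We prove that this is the worst case: no Laplacian, however large its hyperedges, requires a fifth simultaneous reading to attain the optimal worst-case rate.

**Contributions.** **(1) An exact information inequality.** A mask retains at least the fraction of divergence given by its smallest four-sensor observation probability (Theorem 1 and Proposition 1). **(2) The minimax rate.** We determine the joint dependence on $N$, $p$, $T$ and $\pi$, with no assumption on conditioning (Theorem 2). **(3) The value of sharing.** We compare shared and free weights inside the Laplacian model, with known and unknown groups (Corollary 1). **(4) Structured missingness.** We give an efficient algorithm for arbitrary masks (Theorem 3) and treat a single temporally dependent window with long gaps (Theorem 4).

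## 2 Related Work

**Estimation with missing entries.** Kolar and Xing (2012), Lounici (2014), Cai and Zhang (2016) and Park et al. (2020) estimate each covariance entry from the times at which its two coordinates are observed. Converting their guarantees to relative error costs powers of the condition number. In well-conditioned sparse regression, a factor $\pi^{-4}$ in the bound of Loh and Wainwright (2012) was reduced to $\pi^{-2}$ by Wang et al. (2017), who also proved a $\pi^{-2}$ lower bound. In our problem the fourth power cannot be removed.

**Laplacian and attractive models.** With complete data, Kelner et al. (2020) recover walk-summable graphs without condition number bounds, and Ying et al. (2021) study minimax estimation of Laplacians. Soloff et al. (2020) obtain the per-coordinate rate $\sqrt{\log N/T}$ in Jeffreys divergence for M-matrices whose correlations are bounded away from one. Our auxiliary Lemma 3 is a variant of their bound. Echave-Sustaeta Rodríguez et al. (2026) sparsify a Laplacian after estimating it.

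**Data processing and preconditioning.** Strong data processing inequalities bound retained information from above (Polyanskiy and Wu, 2015). Belzig et al. (2024) study reverse inequalities for quantum channels. We know of no earlier reverse inequality for erasures of Gaussian fields that is free of both dimension and conditioning. Our algorithm borrows recursive preconditioning from Kamath et al. (2019), a regularization path from Jambulapati et al. (2023), sparsification from Batson et al. (2012) and score matching from Hyvärinen (2005).

## 3 Problem Statement and Preliminaries

### 3.1 Problem statement

**Data and observation model.** There are $N\ge4$ sensors. Except in Section 4.5, the snapshots $x_1,\dots,x_T$ are independent draws from $\mathcal N(0,\Sigma)$, with precision $\Theta=\Sigma^{-1}$. At time $t$ we see the coordinates in a set $O_t\subseteq[N]$, chosen independently of the values. A *Bernoulli mask* reveals each cell independently with probability $\pi$. For a fixed mask, define

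$$
n_k:=\min_{|U|=k}\ \big|\{t:U\subseteq O_t\}\big| .
$$

The task is to estimate $\Theta$. Throughout, $c$ and $C$ are positive absolute constants, and $C_0$ is a sufficiently large absolute constant.

**Losses.** Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\Theta\Sigma'$, where $\Sigma'=\Theta'^{-1}$, and put $\varphi(\lambda):=\big(\frac{\lambda-1}{\lambda+1}\big)^2$. We use

$$
J(\Theta,\Theta'):=\sum_k\frac{(\lambda_k-1)^2}{2\lambda_k},\qquad F(\Theta,\Theta'):=\sum_k\varphi(\lambda_k).
$$

The Jeffreys divergence $J$ is the sum of the two Kullback–Leibler divergences. The loss $F$ caps the contribution of each direction at one. Both are symmetric and invariant under linear changes of coordinates. We write $J_O$ and $F_O$ for their values between the marginals on $O$.

Always $F\le J/2$. Conversely, $J\le3F$ if $F\le1/4$, and $J\le2\Lambda F$ if all $\lambda_k\in[1/\Lambda,\Lambda]$. The Hellinger affinity of the two densities $f,f'$ satisfies

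$$
\int\sqrt{ff'}=\prod_k\big(1-\varphi(\lambda_k)\big)^{1/4}\le e^{-F/4}. \tag{1}
$$

### 3.2 Laplacians and factor width

A positive definite matrix has *factor width at most $k$* if it equals $VV^\top$ for a matrix $V$ whose columns each have at most $k$ nonzero entries (Boman et al., 2005). Let $\mathcal W$ be the class with $k=2$. We label each column $v_e$ by a pair $e$ containing its support, and labels may repeat.

The class $\mathcal W$ consists of the walk-summable precision matrices. It includes all positive definite M-matrices and every graph Laplacian plus a ridge. In particular it contains the mixtures of Wu et al. (2026),

$$
\Theta=\mu I+\alpha_0L_{\rm prior}+\sum_{s=2}^S\alpha_s\sum_{G\in\mathcal H_s}P_G,\qquad x^\top P_Gx=\frac1{|G|}\sum_{\{i,j\}\subseteq G}(x_i-x_j)^2. \tag{2}
$$

Here $\mu>0$, $\alpha\ge0$, $L_{\rm prior}$ is a known graph Laplacian, and $\mathcal H_s$ contains at most $N$ groups of size $s$. We absorb their normalizing constants into $\alpha$.

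**Definition 1.** A model $\mathcal M\subseteq\mathcal W$ has *complexity at most $p$*, where $p\ge1$, if it lies in a union of $\nu$ linear subspaces of dimension at most $p_0$, with $p_0+\log\nu/\log N\le p$.

The definition places no bound on the weights or eigenvalues.

## 4 The Fourth-Power Law

All proofs are in Appendix A.

### 4.1 Information retained by a mask

**Theorem 1 (Reverse data processing).** *Let $\Theta,\Theta'\in\mathcal W$. Let $O\subseteq[N]$ be any random set, and put $q_k:=\min_{|U|=k}\Pr[U\subseteq O]$.*

*(a) $\mathbb E J_O\ge q_4J$.*

*(b) $\mathbb E F_O\ge q_4F/(1+F)$ and $\mathbb E F_O\ge q_2F^2/(64N)$.*

*(c) If $O$ contains each sensor independently with probability $\pi$, then*

$$
\mathbb E F_O\ge\frac{\pi^4}{16}F,\qquad \mathbb E\,e^{-F_O/4}\le e^{-\mathbb E F_O/36}.
$$

The proof of (a) also shows that the observed Fisher information is at least $q_4$ times the complete Fisher information, in every direction. Part (c) keeps this control when the total divergence is large, as it is in high dimensions.

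**Proposition 1 (Sharpness).** *Let $2\le k\le N/2$. For every law of $O$, the infimum of $\mathbb EJ_O/J$ over distinct precision matrices of factor width at most $k$ equals $q_{2k}$. For $k=2$, the infimum is the same over Laplacians plus a ridge.*

The exponent is thus twice the factor width. A hyperedge Laplacian of any order has width two, whereas general Gaussians can retain an exponentially small fraction of their divergence. The example in Appendix A.4 also shows that a condition number of order $1/\pi$ already brings the retained fraction down to $O(\pi^4)$.

### 4.2 The minimax rate

Define

$$
r(p):=\min\Big\{\frac{p}{T\pi^4},\ \sqrt{\frac{N\min(p,N)}{T\pi^2}}\Big\}.
$$

**Theorem 2 (Minimax rate).** *For every model $\mathcal M$ of complexity at most $p$, there is an estimator $\widehat\Theta\in\mathcal M$ satisfying (a) and (b) for all $\Theta\in\mathcal M$.*

*(a) Under a Bernoulli mask with $T\pi^2\ge C_0\log(NT)$,*

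$$
\mathbb E F(\widehat\Theta,\Theta)\le C\,r(p)\log(NT).
$$

*(b) Under a fixed mask with $n_2\ge C_0\log(NT)$, with probability at least $1-2/(NT)$,*

$$
F(\widehat\Theta,\Theta)\le C\sqrt{N\min(p,N)\log(NT)/n_2}.
$$

*If also $n_4\ge C_0\,p\log(NT)$, then $J(\widehat\Theta,\Theta)\le Cp\log(NT)/n_4$ on the same event.*

*(c) Conversely, let $4\le p\le N^2$ and $T\pi^2\ge1$. There is a family of Laplacians plus a ridge, contained in one subspace of dimension at most $p$, on which every estimator has $\sup_\Theta\mathbb EF(\widehat\Theta,\Theta)\ge c\,r(p)$ under the Bernoulli mask.*

The rate has two regimes. In short windows, pairs provide the useful evidence and the risk falls like $(T\pi^2)^{-1/2}$. Once $T\pi^6$ exceeds $p^2/(N\min(p,N))$, quadruples take over and the risk is parametric with sample size $T\pi^4$. The rate $p/(T\pi^2)$ suggested by counting pairs is therefore unattainable in general.

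### 4.3 Shared versus free weights

**Corollary 1 (The value of sharing).** *Fix $S\ge4$ and take a Bernoulli mask with $T\pi^2\ge C_0\log(NT)$. In the worst case over prior graphs and groups, the minimax value of $\mathbb EF/N$ is as follows, up to a factor $\log(NT)$ and constants depending on $S$.*

| Groups | Weights | Risk per sensor |
|---|---|---|
| known | shared, as in (2) | $\min\{(NT\pi^4)^{-1},\ (NT\pi^2)^{-1/2}\}$ |
| known | free on each pair within a group | $\min\{(T\pi^4)^{-1},\ (T\pi^2)^{-1/2}\}$ |
| unknown | shared, as in (2) | $\min\{(T\pi^4)^{-1},\ (T\pi^2)^{-1/2}\}$ |

With known groups, sharing replaces $T$ by $NT$, which confirms the pooling argument of Wu et al. (2026). The hard instance in the first row asks only whether the data contain order-four groups or order-two groups. The last row shows that discovering the groups can cost everything that sharing saves. A larger gain from discovered groups therefore needs a further assumption, such as well-separated groups.

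### 4.4 Efficient learning under arbitrary masks

**A covariance estimate from pairs of edges.** Let $K=VV^\top\in\mathcal W$ be a rough guess for $\Theta$. Let $\widehat G_{ef}$ be the average of $(v_e^\top x_t)(v_f^\top x_t)$ over the times with $e\cup f\subseteq O_t$, and set

$$
\widehat\Sigma_K:=K^{-1}V\widehat GV^\top K^{-1}. \tag{3}
$$

Each entry of $\widehat G$ uses at most four sensors. Since $\mathbb E\widehat G=V^\top\Sigma V$, the estimate (3) is unbiased for every fixed $K$. Its relative error is small when $K$ is within a constant factor of $\Theta$. Algorithm 1 constructs such a $K$.

**Algorithm 1.**

1. Assign each time to one of two halves by a fair coin. Steps 2 and 3 use the first half.
2. Let $s$ be twice the sum of the sensors' sample second moments, and put $K=I/(2s)$. Let $s_*=\min_{i<j}\lambda_{\min}(\widehat C_{ij})/(2N)$, where $\widehat C_{ij}$ is the $2\times2$ sample second-moment matrix of the pair.
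3. While $s>s_*$:
   - Halve $s$ and put $A=\widehat\Sigma_K+sI$.
   - Find $K'\in\mathcal W$ with $\frac23A^{-1}\preceq K'\preceq\frac43A^{-1}$.
   - Sparsify $K'$ to a matrix $K''$ with at most $36N$ factor columns and $K'/2\preceq K''\preceq K'$. Set $K=\frac35K''$.
4. Compute $\widehat\Sigma=\widehat\Sigma_K$ on the second half.
5. Given a convex model $\mathcal M$, let $\widehat\Theta$ minimize $\frac12\operatorname{tr}(K^{-1}\Theta'\widehat\Sigma\Theta')-\operatorname{tr}(K^{-1}\Theta')$ over $\Theta'\in\mathcal M$ with $K\preceq\Theta'\preceq12K$.

Finding $K'$ is a semidefinite feasibility problem, because members of $\mathcal W$ are sums of positive semidefinite $2\times2$ blocks.

**Theorem 3 (Quadruples replace complete snapshots).** *Let $\Theta\in\mathcal W$ have condition number $\kappa$, and fix any mask with $n_4\ge C_0N\log N$. With probability at least $0.9$, Algorithm 1 stops after $O(\log(N\kappa))$ rounds and the following hold.*

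*(a) $\|\Theta^{1/2}\widehat\Sigma\,\Theta^{1/2}-I\|_{\rm op}\le C\sqrt{N/n_4}$.*

*(b) Simultaneously for all $O\subset[N]$ and $i\notin O$, the linear predictor of $x_i$ from $x_O$ computed from $\widehat\Sigma$ has mean squared error on a new snapshot at most $1+CN/n_4$ times the Bayes error.*

*(c) If $\Theta\in\mathcal M$, where $\mathcal M$ is convex, relatively closed in the positive definite cone and contained in a subspace of dimension $p$, then $J(\widehat\Theta,\Theta)\le Cp/n_4$.*

The condition number enters only the running time. No snapshot needs to be complete, and no hyperedge of order above four needs to be seen in full. Part (b) covers failure patterns absent from the training data. Under a Bernoulli mask with $T\pi^4\gtrsim N\log N$, part (c) attains the first branch of $r(p)$ without a logarithm.

### 4.5 One spatiotemporal window with long gaps

We now take the spatiotemporal prior of Wu et al. (2026), with periodic time and $T\ge3$. A single window $X\in\mathbb R^{N\times T}$ is centered Gaussian with precision $\mathcal P$ given by

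$$
\langle X,\mathcal PX\rangle=\sum_{t\in\mathbb Z_T}x_t^\top\Theta x_t+\frac{\lambda_T}4\sum_{t\in\mathbb Z_T}\|x_{t+1}-x_t\|^2 .
$$

We observe a fixed set $\Omega$ of cells. Let $n_k^*$ be the minimum, over sets of $k$ cells, of the number of cyclic time shifts that place the set inside $\Omega$.

**Theorem 4 (Dependent snapshots).** *Let $\Theta$ lie in a model of complexity at most $p$. Suppose $\kappa^{-1}I\preceq\Theta\preceq\kappa I$ and $0\preceq\lambda_TI\preceq\tau^2\Theta$ for known $\kappa,\tau\ge1$. Put $d=p\log(\kappa\tau NT)$. There is an estimator such that, with probability at least $0.9$,*

$$
F(\widehat{\mathcal P},\mathcal P)/T\le C\sqrt{Nd/n_2^*}.
$$

*If $n_2^*\ge C_0\tau^2Nd$, then $J(\widehat{\mathcal P},\mathcal P)/T\le Cd/n_4^*$ on the same event.*

Suppose each sensor's record is cut into blocks of length $\ell$, each observed independently with probability $\pi$. If $T\pi^4\ge C_0\ell\log(NT)$, then $n_k^*\ge T\pi^k/2$ for $k=2,4$ with high probability (Appendix A.6). The gap length therefore enters the required window length, but not the resulting rate.

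## 5 Conclusion

The evidence about a Laplacian in an incomplete window is governed by two counts, those of pairs and of quadruples. Together they determine the worst-case minimax rate up to a logarithm, and hyperedge order does not change the exponents.

The results assume centered Gaussian data and masks independent of the values. Theorem 4 also assumes periodic time and noiseless readings. The lower bounds concern the operator itself, and imputation under one particular mask can be easier. The estimators of Theorems 2 and 4 search over a net. We have not shown that the full rate is attainable in polynomial time when the groups are unknown or $n_4\ll N\log N$.

# Appendix

## A Proofs

Write $\Sigma_O$ for the principal submatrix on $O$, and $\Theta^O$ for $(\Sigma_O)^{-1}$ padded with zeros. The Schur complement formula gives

$$
x^\top\Theta^Ox=\min\{z^\top\Theta z:\ z_O=x_O\}. \tag{4}
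$$

In particular, $\Theta\mapsto\Theta^O$ is monotone.

### A.1 Two preliminary lemmas

**Lemma 1.** *Let $\Theta=\sum_ev_ev_e^\top\in\mathcal W$. Then (a) $\sum_{e\subseteq O}v_ev_e^\top\preceq\Theta^O$; (b) $(\Sigma_O)^{-1}$ and $(\Sigma+sI)^{-1}$, for $s>0$, have factor width at most two; (c) $\Theta\preceq2\operatorname{diag}(\Theta)$.*

*Proof.* For (a), drop the terms with $e\not\subseteq O$ in (4).

For (b), eliminate one coordinate $z$ at a time. The terms involving $z$ have the form $\sum_k(a_kz-l_k)^2$, where each $l_k$ is a multiple of one other coordinate. By Lagrange's identity their minimum over $z$ is $\sum_{j<k}(a_jl_k-a_kl_j)^2/\sum_ka_k^2$, which has width two. The same elimination applies to $x^\top(\Sigma+sI)^{-1}x=\min_z\{z^\top\Theta z+\|x-z\|^2/s\}$.

For (c), apply $(a+b)^2\le2a^2+2b^2$ to each term. ∎

**Lemma 2.** *For positive definite matrices, $F(\Theta,\Theta'')\le4F(\Theta,\Theta')+4F(\Theta',\Theta'')$.*

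*Proof.* Let $a_k,b_k,c_k$ be the decreasing eigenvalues of $\Theta\Sigma'$, $\Theta'\Sigma''$ and $\Theta\Sigma''$. Weyl's singular value inequality for the product $(\Theta^{1/2}\Sigma'^{1/2})(\Theta'^{1/2}\Sigma''^{1/2})$ gives $c_{2k}\le c_{2k-1}\le a_kb_k$.

The nondecreasing function $t(\lambda)=\tanh(\frac12(\log\lambda)_+)$ satisfies $t(ab)\le t(a)+t(b)$. Hence $\sum t(c_k)^2\le4\sum t(a_k)^2+4\sum t(b_k)^2$. Add the same inequality for the inverse matrices and use $\varphi(\lambda)=t(\lambda)^2+t(1/\lambda)^2$. ∎

### A.2 Proof of Theorem 1

*Step 1: a matrix indexed by pairs of edges.* Write $\Theta=VV^\top$, $\Theta'=V'V'^\top$, $D=\Sigma'-\Sigma$ and $Z=V^\top DV'$. The matrix $\Theta D\Theta'D=(\Theta\Sigma'-I)(I-(\Theta\Sigma')^{-1})$ has eigenvalues $(\lambda_k-1)^2/\lambda_k$. Apart from zeros, these are the squared singular values of $Z$. Setting $\Phi(Z):=\operatorname{tr}[Z^\top Z(4I+Z^\top Z)^{-1}]$, we obtain

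$$
2J=\operatorname{tr}(\Theta D\Theta'D)=\|Z\|_F^2,\qquad F=\Phi(Z).
$$

The same identities give $2J_O$ and $F_O$ in terms of $Z_O:=(\Theta^O)^{1/2}D(\Theta'^O)^{1/2}$.

Let $Z[O_1,O_2]$ keep the rows $e\subseteq O_1$ and the columns $f\subseteq O_2$ of $Z$, with zeros elsewhere. If $O_1,O_2\subseteq O$, Lemma 1(a) shows that $Z[O_1,O_2]$ is $Z_O$ multiplied on each side by a contraction. Its singular values are therefore at most those of $Z_O$, and

$$
2J_O\ge\|Z[O,O]\|_F^2,\qquad F_O\ge\Phi(Z[O_1,O_2]). \tag{5}
$$

Each entry of $Z$ survives in $Z[O,O]$ with probability at least $q_4$. This proves (a). Also $\Phi(Z[O,O])\ge\|Z[O,O]\|_F^2/(4+\|Z\|_F^2)$. Taking expectations and using $\|Z\|_F^2\ge4F$ gives the first bound in (b).

*Step 2: the pairwise bound.* For all $\lambda>0$,

$$
\min(\lambda,3)+\min(1/\lambda,3)-2\ge\varphi(\lambda).
$$

Indeed, the left side equals $(\lambda-1)^2/\lambda$ on $[1/3,3]$ and exceeds one elsewhere. Put $A=\Theta^{1/2}\Sigma'\Theta^{1/2}$ and $H=\min(A,3)-I$, with the minimum applied to eigenvalues. After exchanging $\Theta$ and $\Theta'$ if necessary, $\operatorname{tr}H\ge F/2$.

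Let $A_O$ and $H_O$ be the compressions of $A$ and $H$ to the subspace $\mathcal U_O:=\Sigma^{1/2}\mathbb R^O$. The eigenvalues of $A_O$ are those of $(\Sigma_O)^{-1}\Sigma'_O$, so $F_O=\operatorname{tr}\varphi(A_O)$. We have $A_O\succeq I+H_O$ and $H_O\preceq2I$. The function $\varphi$ increases on $[1,\infty)$, and $\varphi(1+h)\ge h^2/16$ on $[0,2]$. Comparing ordered eigenvalues gives $16F_O\ge\operatorname{tr}(H_O)_+^2$.

Discard zero columns and put $w_e=\Sigma^{1/2}v_e$. Then $\sum_ew_ew_e^\top=I$, and $w_e\in\mathcal U_O$ whenever $e\subseteq O$. Jensen's inequality for $h\mapsto h_+^2$ yields

$$
16F_O\ge\sum_{e\subseteq O}w_e^\top(H_O)_+^2w_e\ge\sum_{e\subseteq O}\frac{(w_e^\top Hw_e)_+^2}{\|w_e\|^2}.
$$

Take expectations and apply Cauchy–Schwarz, using $\sum_e\|w_e\|^2=N$ and $\sum_ew_e^\top Hw_e=\operatorname{tr}H$. This gives $16\,\mathbb EF_O\ge q_2F^2/(4N)$ and completes (b).

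*Step 3: decoupling.* Suppose $Y'$ is obtained from a matrix $Y$ by zeroing rows at random, each row being kept with probability at least $q$. Since $Y'^\top Y'\preceq Y^\top Y$,

$$
\mathbb E\Phi(Y')\ge\mathbb E\operatorname{tr}\big[Y'^\top Y'(4I+Y^\top Y)^{-1}\big]\ge q\,\Phi(Y).
$$

The same holds for columns. Let $O_1,O_2$ be independent Bernoulli subsets of rate $\pi/2$. Their union has rate at most $\pi$, so it can be coupled to lie inside $O$. Apply the last display to rows and then to columns, each time with $q=\pi^2/4$. By (5), $\mathbb EF_O\ge\pi^4F/16$.

*Step 4: removing one sensor.* Put $\Delta_i=F_O-F_{O\setminus\{i\}}$. We claim that, for every $O$,

$$
0\le\Delta_i\le2,\qquad\sum_i\Delta_i\le16F_O. \tag{6}
$$

For $i\in O$, the space $\mathcal U_{O\setminus\{i\}}$ is the hyperplane of $\mathcal U_O$ with unit normal $u_i=\Sigma^{1/2}\Theta^O\mathbf e_i/\sqrt{\Theta^O_{ii}}$. The Gram matrix of these normals is $(\Sigma_O)^{-1}$ scaled to unit diagonal. Lemma 1(b,c) therefore gives $\sum_iu_iu_i^\top\preceq2I$.

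Work in $\mathcal U_O$. Put $R=(I+A_O)^{-1}$, so that $0\prec R\prec I$ and $\varphi(A_O)=(I-2R)^2$. Fix $u=u_i$ and let $m_j=u^\top R^ju$. The inverse of the compression of $I+A_O$ to $u^\perp$, padded with zero, is $R-Ruu^\top R/m_1$. Expanding $F_O=|O|-4\operatorname{tr}R+4\operatorname{tr}R^2$ and its counterpart on $u^\perp$ gives

$$
\Delta_i=1-\frac{4m_2}{m_1}+\frac{8m_3}{m_1}-\frac{4m_2^2}{m_1^2}=2\,\mathbb E\xi^2-(\mathbb E\xi)^2 .
$$

Here $\xi$ takes the value $1-2\rho_j$ with probability $\rho_j\langle u,\psi_j\rangle^2/m_1$, where $(\rho_j,\psi_j)$ are the orthonormal eigenpairs of $R$. Since $|\xi|\le1$, we get $0\le\Delta_i\le2$.

If $m_1\ge1/4$, then $\Delta_i\le2\,\mathbb E\xi^2\le8u^\top\varphi(A_O)u$. If $m_1<1/4$, then $u^\top\varphi(A_O)u\ge(1-2m_1)^2\ge1/4$, and the same bound follows from $\Delta_i\le2$. Summing over $i$ proves (6).

*Step 5: the Laplace transform.* We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $W$ is a function of independent variables and $W_i$ does not depend on the $i$th variable, then

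$$
\operatorname{Ent}(e^{-\theta W})\le\sum_i\mathbb E\big[e^{-\theta W}\chi(\theta(W-W_i))\big],\qquad\chi(x)=e^x-x-1 .
$$

Take $W=F_O$, $W_i=F_{O\setminus\{i\}}$ and $0<\theta\le1/4$. Since $\chi(x)\le x^2$ on $[0,1]$, (6) bounds the right side by $32\theta^2\mathbb E[We^{-\theta W}]$.

For $\Psi(\theta)=-\log\mathbb Ee^{-\theta W}$, this reads $\Psi-\theta\Psi'\le32\theta^2\Psi'$. Hence $(\theta^{-1}+32)\Psi(\theta)$ is nondecreasing. Its limit at zero is $\mathbb EW$, so $36\,\Psi(1/4)\ge\mathbb EW$. This completes (c). ∎

### A.3 Proof of Theorem 2(a,b)

**Lemma 3 (Localization).** *Fix a mask with $n_2\ge\frac12C_0\log(NT)$, and let $\varepsilon=C\sqrt{\log(NT)/n_2}\le1/4$. Let $\mathcal C$ be the set of $\Theta'\in\mathcal W$ such that*

$$
(1-\varepsilon)\widehat C_{ij}\preceq\Sigma'_{\{i,j\}}\preceq(1+\varepsilon)\widehat C_{ij}\quad\text{for all pairs},
$$

*where $\widehat C_{ij}$ uses all joint observations of the pair. Then $\Theta\in\mathcal C$ with probability at least $1-(NT)^{-2}$, and any two members of $\mathcal C$ satisfy $J\le3\varepsilon N$.*

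*Proof.* The first claim follows from concentration of two-dimensional Gaussian sample covariances and a union bound. For $\Theta'=\sum_ev_ev_e^\top$ and $\Theta''$ in $\mathcal C$,

$$
\operatorname{tr}(\Theta'\Sigma'')=\sum_ev_e^\top\Sigma''v_e\le\frac{1+\varepsilon}{1-\varepsilon}\sum_ev_e^\top\Sigma'v_e\le(1+3\varepsilon)N.
$$

Exchange the two matrices and use $J=\frac12\operatorname{tr}(\Theta'\Sigma''+\Theta''\Sigma')-N$. ∎

*Step 1: a locally finite net.* Let $\delta=(NT)^{-2}$. Fix a maximal subset $\mathcal D\subseteq\mathcal M$ whose distinct members satisfy $J>\delta^2$. For $\Theta_0\in\mathcal D$, let $\mathcal D_0=\{\Theta'\in\mathcal D:J(\Theta',\Theta_0)\le N\}$.

Members of $\mathcal D_0$ lie between $\Theta_0/(3N)$ and $3N\Theta_0$. In the norm $\|\Delta\|_0=\|\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}\|_F$, they therefore lie in a ball of radius $3N^{3/2}$. They are also $\delta/(3N)$-separated, because for $\Delta=\Theta'-\Theta''$,

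$$
2J(\Theta',\Theta'')=\operatorname{tr}(\Delta\Sigma'\Delta\Sigma'')\le9N^2\|\Delta\|_0^2 .
$$

A volume bound in each of the $\nu$ subspaces gives $\log|\mathcal D_0|\le Cp\log(NT)$.

Let $\widehat\Theta$ maximize the observed-data likelihood over $\mathcal D\cap\mathcal C$, which is finite by Lemma 3. If this set is empty or $n_2$ is too small, return a fixed member of $\mathcal M$.

*Step 2: reduction to a net point.* By maximality, some $\Theta_0\in\mathcal D$ has $J(\Theta,\Theta_0)\le\delta^2$. By Pinsker's inequality, the two laws of the data differ by at most $1/(NT)$ in total variation. At this cost in probability, we may assume that the data come from $\Theta_0$.

*Step 3: the likelihood comparison.* For fixed $\Theta'$, put $\mathcal I(\Theta')=\sum_t\mathbb EF_{O_t}(\Theta',\Theta_0)$, where the expectation is over the mask. By Markov's inequality, the probability that $\Theta'$ has likelihood at least that of $\Theta_0$ is at most the affinity of the two data laws. This affinity is at most $e^{-\mathcal I(\Theta')/36}$. For a fixed mask this follows from (1), and for a Bernoulli mask from (1) and Theorem 1(c).

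When $\Theta_0\in\mathcal C$, Lemma 3 gives $\widehat\Theta\in\mathcal D_0$. A union bound over $\mathcal D_0$ now shows that, outside an event of probability $2(NT)^{-2}$ and provided Lemma 3 applies,

$$
\mathcal I(\widehat\Theta)\le Cp\log(NT),\qquad J(\widehat\Theta,\Theta_0)\le CN\sqrt{\log(NT)/n_2}. \tag{7}
$$

*Step 4: from observed to complete divergence.* Under a Bernoulli mask, a Chernoff bound gives $n_2\ge T\pi^2/2$ outside an event of probability $(NT)^{-2}$. With $F=F(\widehat\Theta,\Theta_0)$, Theorem 1 gives

$$
\mathcal I(\widehat\Theta)\ge T\max\big\{\pi^4F/16,\ \pi^2F^2/(64N)\big\}.
$$

Together with (7), this yields $F\le Cr(p)\log(NT)$. Lemma 2 transfers the bound from $\Theta_0$ to $\Theta$. Since $F\le N$ always, the exceptional events add at most $C/T\le Cr(p)$ to the risk. This proves (a).

For a fixed mask, apply Theorem 1(b) to $O_t$ with $t$ uniform, so that $q_k=n_k/T$. We get

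$$
\mathcal I(\widehat\Theta)\ge\max\big\{n_4F/(1+F),\ n_2F^2/(64N)\big\}.
$$

The second term, (7) and Lemma 2 give the first claim of (b). If $n_4\ge C_0p\log(NT)$, the first term and Lemma 2 give $F(\widehat\Theta,\Theta)\le Cp\log(NT)/n_4\le1/4$, and then $J\le3F$. ∎

### A.4 Lower bounds

**Proof of Theorem 2(c).**

*Step 1: the family.* Choose integers $b\ge2$ and $g,h\ge1$ with $2bgh\le N$, and let $0<\eta\le1/(16b)$. Form $g$ classes of $h$ disjoint blocks. Each block contains $b$ couples of sensors $(a^+,a^-)$. Use the orthonormal coordinates

$$
y_a=(x_{a^+}+x_{a^-})/\sqrt2,\qquad z_a=(x_{a^+}-x_{a^-})/\sqrt2 .
$$

Each class receives a symmetric $b\times b$ matrix $\sigma$ with zero diagonal. Its off-diagonal entries come from one fixed alphabet, either $\{-1,1\}$ or $\{0,1\}$. The choices form a hypercube of dimension $g\binom b2$.

Put $Q=(I+\eta\sigma)^{-1}$. Then $Q\preceq2I$ and $Q_{aa}\ge1$, and the Neumann series gives $|Q_{aa'}|\le2\eta$ for $a\ne a'$. Let $w\in(0,2\eta]$ be the largest such off-diagonal magnitude over all $\sigma$. Give every sensor the ridge $w$, and assign the following nonnegative weights in each block.

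| Edge | Weight |
|---|---|
| $\{a^+,a^-\}$ | $(Q_{aa}-bw)/2$ |
| $\{a^+,a'^+\}$ and $\{a^-,a'^-\}$ | $(w-Q_{aa'})/2$ |
| $\{a^+,a'^-\}$ and $\{a^-,a'^+\}$ | $(w+Q_{aa'})/2$ |

Expanding the squares, the quadratic form of a block is

$$
z^\top Qz+w\sum_{a<a'}(y_a-y_{a'})^2+w\|y\|^2 . \tag{8}
$$

Thus $z$ has covariance $I+\eta\sigma$. The vector $y$ is independent of $z$, and its law does not depend on $\sigma$.

*Step 2: neighboring hypotheses.* The form (8) is at most $\sum_a(2z_a^2+3b\eta\,y_a^2)$. Let $\bar\Theta$ be the resulting upper bound on the precision. It is block diagonal over couples and equals $w$ on unused sensors.

Write $z_a=k_a^\top x$ and $\omega_a=k_a^\top\bar\Theta^Ok_a$. If both members of the couple are observed, $\omega_a=2$. If neither is, $\omega_a=0$. If exactly one is, copying its value to the other in (4) gives $\omega_a\le3b\eta$.

Changing one hypercube coordinate $(a,a')$ changes $\Sigma$ by $\beta(k_ak_{a'}^\top+k_{a'}k_a^\top)$ in each of $h$ blocks, with $|\beta|\le2\eta$. If $D$ is the total change, monotonicity gives

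$$
J_O\le\tfrac12\operatorname{tr}(\bar\Theta^OD\bar\Theta^OD)\le4\eta^2\sum_{\text{the }h\text{ blocks}}\omega_a\omega_{a'} . \tag{9}
$$

Under the Bernoulli mask, $\omega_a$ and $\omega_{a'}$ are independent with means at most $2\pi(\pi+3b\eta)$. Hence

$$
\mathbb EJ_O\le32h\eta^2\pi^4+288hb^2\eta^4\pi^2 . \tag{10}
$$

Assume $b\le2\sqrt{Th\pi^2}$ and choose

$$
\eta^2=\frac1{512}\min\Big\{\frac1{Th\pi^4},\ \frac1{b\sqrt{Th\pi^2}}\Big\}.
$$

Then $\eta\le1/(16b)$ and $T\,\mathbb EJ_O\le1/2$. Neighboring data laws are therefore within total variation $1/2$.

*Step 3: separation.* We have $F=\operatorname{tr}[((\Sigma+\Sigma')^{-1}D)^2]$. Only the $z$ coordinates contribute, and their covariances have norm at most $17/16$. Two hypotheses at Hamming distance $j$ thus satisfy $F\ge h\eta^2j/3$.

Round any estimator to a nearest hypothesis in $F$. By Lemma 2, this multiplies its loss by at most eight. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when neighbors are within total variation $1/2$, the worst-case expected Hamming error is at least a quarter of the dimension. The risk is therefore at least

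$$
c\,ghb^2\eta^2. \tag{11}
$$

*Step 4: the sizes.* By (8), the family lies in a subspace of dimension $1+gb(b+1)/2$.

If $p\le N$, take $b=2$, $g=\lfloor p/4\rfloor$ and $h=\lfloor N/(4g)\rfloor$. The dimension is at most $p$. Since $gh\asymp N$ and $h\asymp N/p$, (11) is at least $c\,r(p)$.

If $p>N$, take

$$
h=1,\qquad b=\max\big\{2,\ \big\lfloor\min\big(p/(2N),\sqrt{T\pi^2}\big)\big\rfloor\big\},\qquad g=\lfloor N/(2b)\rfloor .
$$

The dimension is at most $1+N(b+1)/4\le p$. Now (11) is at least $c\min\{Nb/(T\pi^4),\,N/\sqrt{T\pi^2}\}$. This is at least $c\,r(p)$, because $Nb\asymp\min(p,N\sqrt{T\pi^2})$ and $\pi\le1$. Both choices satisfy $b\le2\sqrt{Th\pi^2}$. ∎

**Proof of Corollary 1.** The first model has complexity at most $S+1$, and the second has complexity $O_S(N)$. The third has at most $\prod_s(N^s+1)^N$ choices of groups, so its complexity is also $O_S(N)$. Theorem 2(a) gives the upper bounds.

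For the lower bounds, take $b=2$ and let the prior graph be the matching of couples.

For the first row, use $g=1$, $h=\lfloor N/4\rfloor$ and the alphabet $\{0,1\}$. Let the order-four groups be the blocks, and let the order-two groups be $\{1^+,2^+\}$ and $\{1^-,2^-\}$ in each block. When $\sigma_{12}=0$, all four edges between the couples have weight $w/2$, and each couple's own edge is heavier. This has the form (2) with $\alpha_2=0$. When $\sigma_{12}=1$, only the order-two groups join the couples, which is (2) with $\alpha_4=0$. All other orders have weight zero. Then (11) is at least $c\,r(1)$.

For the other rows, use $g=\lfloor N/4\rfloor$, $h=1$ and the alphabet $\{-1,1\}$. In each block, one of the two matchings between the couples has weight $w$ and the other has weight zero. All remaining weights are independent of $\sigma$. This is a free-weight family on known order-four groups. It is also a shared-weight family with unknown order-two groups. Then (11) is at least $c\,r(N)$. ∎

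**Proof of Proposition 1.** For factor width $k$, each entry of $Z$ in Appendix A.2 involves at most $2k$ sensors. The same proof gives $\mathbb EJ_O\ge q_{2k}J$.

For $k=2$, place one block with $b=2$ on a set attaining $q_4$. As $\eta\to0$, we have $J\asymp\eta^2$. By (9), $J_O=O(\eta^3)$ unless all four sensors are observed, and always $J_O\le J$. The ratio therefore tends to $q_4$. At $\eta=\pi/32$, (10) gives a ratio $O(\pi^4)$, and (8) gives a condition number of order $1/\pi$, as claimed in Section 4.1.

For general $k$, split a set attaining $q_{2k}$ into two halves with normalized indicator vectors $u_1,u_2$. Put

$$
\Theta_\pm=u_1u_1^\top+u_2u_2^\top+\eta\big(2I\pm(u_1u_2^\top+u_2u_1^\top)\big).
$$

The last term is diagonally dominant and so has width two. Hence $\Theta_\pm$ have width at most $k$. Their covariances differ by $\beta(u_1u_2^\top+u_2u_1^\top)$ with $|\beta|\asymp\eta$, and $J\asymp\eta^2$.

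Take $\bar\Theta=u_1u_1^\top+u_2u_2^\top+3\eta I$ and $\omega_a=u_a^\top\bar\Theta^Ou_a\le1+3\eta$. As in (9), $J_O\le\beta^2\omega_1\omega_2$. If a sensor in half $a$ is missing, its value in (4) can be chosen to make $u_a^\top z=0$, so $\omega_a=O_k(\eta)$. The ratio tends to $q_{2k}$. ∎

### A.5 Proof of Theorem 3

By a Chernoff bound, with probability at least $0.99$ every quadruple is observed at least $n:=n_4/4$ times in each half. Condition on such a split.

*Step 1: a fixed preconditioner.* Suppose $VV^\top\preceq\Theta$. Then $G:=V^\top\Sigma V\preceq I$. For a fixed symmetric matrix $B$,

$$
\langle B,\widehat G\rangle=\sum_t(V^\top x_t)^\top B_t(V^\top x_t),\qquad(B_t)_{ef}=\frac{B_{ef}\,\mathbf 1[e\cup f\subseteq O_t]}{n_{ef}},
$$

where $n_{ef}\ge n$ is the number of times averaged. We have $\sum_t\|B_t\|_F^2\le\|B\|_F^2/n$ and $\|B_t\|_{\rm op}\le\|B\|_F/n$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives

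$$
\Pr\Big[|\langle B,\widehat G-G\rangle|>C\|B\|_F\big(\sqrt{u/n}+u/n\big)\Big]\le2e^{-u}. \tag{12}
$$

*Step 2: all sparse preconditioners at once.* Let $m=36N$ and $\delta=1/60$. With probability at least $0.99$, every sample second-moment matrix on at most four sensors in the first half is within a factor two of its mean. We show that, outside a further event of probability $0.01$,

$$
\|\widehat G-G\|_{\rm op}\le\delta\quad\text{for every }V\text{ with at most }m\text{ two-sparse columns and }VV^\top\preceq\Theta. \tag{13}
$$

Pad $V$ with zero columns and fix its labels $e_1,\dots,e_m$. There are at most $N^{2m}$ choices. Give $\bigoplus_k\mathbb R^{e_k}$ the Euclidean norm $\|y\|^2=\sum_ky_k^\top\Sigma y_k$. The quantity $a^\top(\widehat G-G)a$ depends only on $y=(a_kv_k)_k$ and is a quadratic form $\mathcal Q(y)$.

On the factor-two event, the $(k,l)$ term of the associated bilinear form is at most $3\|y_k\|_\Sigma\|y'_l\|_\Sigma$ in absolute value. So $\mathcal Q$ has operator norm at most $3m$.

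The vectors $y$ arising from $\|a\|\le1$ and $VV^\top\preceq\Theta$ form a deterministic subset of the unit ball in dimension $2m$. Choose a $\delta/(12m)$-net within this subset, of size at most $(36m/\delta)^{2m}$. Moving to the net changes $\mathcal Q$ by at most $\delta/2$. At each net point, (12) with $B=aa^\top$ gives $|\mathcal Q|\le\delta/2$ except with probability $2e^{-cn}$. There are $e^{O(N\log N)}$ points over all labelings, so a union bound proves (13).

By (3), the bound (13) implies

$$
-\delta K^{-1}\preceq\widehat\Sigma_K-\Sigma\preceq\delta K^{-1} \tag{14}
$$

for every such invertible $K=VV^\top$, including those chosen from the data.

*Step 3: the loop.* Put $\Theta_s=(\Sigma+sI)^{-1}\preceq\Theta$. We maintain $\Theta_s/6\preceq K\preceq\Theta_s$. This holds initially, because $s\ge\operatorname{tr}\Sigma$.

After $s$ is halved, $K^{-1}\preceq12(\Sigma+sI)$. By (14), $A$ lies between $\frac45(\Sigma+sI)$ and $\frac65(\Sigma+sI)$, so

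$$
\tfrac45A^{-1}\preceq\Theta_s\preceq\tfrac65A^{-1}.
$$

Lemma 1(b) gives $\Theta_s\in\mathcal W$, so the search for $K'$ is feasible with slack. Any solution satisfies $\frac59\Theta_s\preceq K'\preceq\frac53\Theta_s$.

Batson et al. (2012) show that a positive definite sum of rank-one matrices in dimension $N$ can be reweighted in polynomial time to at most $\lceil\gamma N\rceil$ terms, with relative condition number at most $\big(\frac{\sqrt\gamma+1}{\sqrt\gamma-1}\big)^2$. Taking $\gamma=36$ and rescaling gives $K''$. Then $K=\frac35K''$ restores the invariant.

For the stopping rule, factor $\Theta=\sum_ev_ev_e^\top$ and note that

$$
N=\sum_ev_e^\top\Sigma v_e\ge\operatorname{tr}(\Theta)\min_{i<j}\lambda_{\min}(\Sigma_{\{i,j\}}).
$$

On the factor-two event, this gives $s_*\le1/\operatorname{tr}\Theta\le\lambda_{\min}(\Sigma)$. Also $s_*\ge\lambda_{\min}(\Sigma)/(4N)$, and the initial $s$ is at most $4\operatorname{tr}\Sigma$. The loop thus takes $O(\log(N\kappa))$ rounds and ends with $\Theta/12\preceq K\preceq\Theta$.

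*Step 4: relative accuracy.* Condition on the first half and put $\Xi=\Theta^{1/2}\widehat\Sigma\,\Theta^{1/2}-I$. For any fixed matrix $H$, we have $\langle H,\Xi\rangle=\langle B,\widehat G-G\rangle$, where $B$ is the symmetric part of $V^\top K^{-1}\Theta^{1/2}H\Theta^{1/2}K^{-1}V$. Since $\|B\|_F\le12\|H\|_F$, the tail bound (12) holds for $\langle H,\Xi\rangle$ with $\|H\|_F$ in place of $\|B\|_F$ and a larger constant. In particular,

$$
\mathbb E\langle H,\Xi\rangle^2\le C\|H\|_F^2/n. \tag{15}
$$

Apply the tail bound to $H=aa^\top$ for $a$ in a $1/4$-net of the sphere. With probability at least $0.99$, we obtain $\varepsilon:=\|\Xi\|_{\rm op}\le C\sqrt{N/n}\le1/2$. This proves (a).

*Step 5: imputation.* Let $\rho^\top x$ be the Bayes residual for predicting $x_i$ from $x_O$. Let $(\rho+v)^\top x$ be the plug-in residual, where $v$ is supported on $O$. The normal equations give $v^\top\Sigma\rho=0$ and $v^\top\widehat\Sigma(\rho+v)=0$. Hence

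$$
(1-\varepsilon)\|v\|_\Sigma^2\le v^\top\widehat\Sigma v=-v^\top(\widehat\Sigma-\Sigma)\rho\le\varepsilon\|v\|_\Sigma\|\rho\|_\Sigma .
$$

The plug-in error is $\|\rho\|_\Sigma^2+\|v\|_\Sigma^2\le(1+4\varepsilon^2)\|\rho\|_\Sigma^2$. This proves (b).

*Step 6: the structured estimate.* The last program of Algorithm 1 is convex, and $\Theta$ is feasible. Put $\Delta=\Sigma^{1/2}(\widehat\Theta-\Theta)\Sigma^{1/2}$ and $W=\Theta^{1/2}K^{-1}\Theta^{1/2}$, so that $I\preceq W\preceq12I$. First-order optimality gives

$$
\tfrac12\|\Delta\|_F^2\le\operatorname{tr}\big(W\Delta(I+\Xi)\Delta\big)\le-\operatorname{tr}(W\Delta\Xi).
$$

The matrix $\Delta$ lies in a fixed $p$-dimensional space. If $H_1,\dots,H_p$ is an orthonormal basis of that space, then $\|\Delta\|_F^2\le4\sum_j\operatorname{tr}(WH_j\Xi)^2$. By (15) and Markov's inequality, this is at most $Cp/n$ with probability at least $0.99$. Finally, $\widehat\Theta^{-1}\preceq12\Sigma$ gives $J(\widehat\Theta,\Theta)\le6\|\Delta\|_F^2$. This proves (c), and the failure probabilities sum to less than $0.1$. ∎

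### A.6 Proof of Theorem 4

*Step 1: the observed cells.* Every admissible $\mathcal P$ has factor width two in dimension $NT$, with eigenvalues in $[\kappa^{-1},2\kappa\tau^2]$. The parameter $\lambda_T$ adds one dimension to each subspace. By the volume argument of Appendix A.3, the admissible family has a net of accuracy $10^{-3}$ in $J$ and size at most $e^{Cd}$.

Let $\widehat{\mathcal P}$ maximize the likelihood of $X_\Omega$ over this net. Replace the truth by a nearest net point, at a cost below $0.03$ in total variation. Then (1), a union bound and Lemma 2 give, with probability at least $0.9$,

$$
F_\Omega(\widehat{\mathcal P},\mathcal P)\le Cd. \tag{16}
$$

*Step 2: averaging over shifts.* Let $O$ be a uniform cyclic shift of $\Omega$. Both laws are shift invariant, so $F_O=F_\Omega$ and $J_O=J_\Omega$. Also $q_k=n_k^*/T$. Theorem 1 in dimension $NT$ gives

$$
F_\Omega\ge\frac{n_2^*F^2}{64NT^2},\qquad J_\Omega\ge\frac{n_4^*}TJ . \tag{17}
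$$

With (16), the first inequality proves the first claim.

*Step 3: bounding the eigenvalue ratios.* If $n_2^*\ge C_0\tau^2Nd$, then $F<T/(12\tau)$. The Fourier transform in time splits $\mathcal P$ into the $T$ blocks $\Theta+\lambda_T\sin^2(\omega/2)I$, and likewise for $\widehat{\mathcal P}$.

Suppose a relative eigenvalue lies outside $[1/8,8]$. Then for some unit vector $v$, some $s\in[0,1]$ and one ordering of the two models,

$$
\frac{v^\top\Theta v+\lambda_Ts}{v^\top\Theta'v+\lambda_T's}\ge8 .
$$

The ratio is monotone in $s$, so this also holds at $s=0$ or at $s=1$. In the first case, the ratio is at least four for all $s\le\tau^{-2}$, because $\lambda_T'\le\tau^2v^\top\Theta'v$. In the second case, it is at least four for all $s\ge1/2$. Either range contains at least $T/(4\tau)$ Fourier frequencies. Each contributes at least $\varphi(4)=9/25$ to $F$, contradicting $F<T/(12\tau)$.

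All relative eigenvalues therefore lie in $[1/8,8]$, and so do those of the marginals on $\Omega$. Hence $J_\Omega\le16F_\Omega\le Cd$. The second inequality of (17) completes the proof. ∎

**Counts under block masks.** Fix $k\le4$ cells. Each shift of this set is observed with probability at least $\pi^k$, so the number of observed shifts has mean $\bar n\ge T\pi^k$. A shift meets at most four blocks, and each block meets at most $4\ell$ shifts. Thus the sum $\bar\Delta$ of joint observation probabilities, over ordered pairs of shifts that share a block and including equal pairs, is at most $16\ell\bar n$.

Janson's (1990) inequality bounds the probability of a count below $\bar n/2$ by $\exp(-\bar n^2/(8\bar\Delta))\le\exp(-T\pi^4/(128\ell))$. A union bound over at most $(NT)^4$ sets gives the claim in Section 4.5.
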